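# Axioms for Affine Spatial Logics in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order language of regions whose only primitives are inclusion and convexity. Its theory over rational polygons has been axiomatised in the plane, and Trybus has left open the same problem for three and more dimensions. We give nine axioms, mentioning neither points nor numbers, and classify their models in two cases. The models in which every region is a finite sum of convex regions are exactly the algebras of polytopes of $K^n$, where $K$ is an ordered division ring and $n\ge3$. The models whose Boolean algebra is complete are exactly the regular open algebras of real Banach spaces of dimension at least three, and each determines its space up to linear homeomorphism. For every $n\ge3$, three further sentences and one infinitary rule axiomatise the theory of the rational polytopes of $\mathbb R^n$. No finitary recursive system does so.

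**Keywords:** spatial logic · affine geometry · point-free geometry · axiomatisation · Banach spaces

## 1 Introduction

**Historical background.** Can affine geometry be founded on the notions of a part and of a convex region alone? Whitehead [18] suggested that it can, with his theory of ovals. Tarski [15] gave a categorical theory of solids in three-dimensional space, but he used balls to define points and then postulated that these points obey Euclidean geometry. The question returned in qualitative spatial reasoning, where inclusion and convexity serve as the primitives of a region-based logic. Much is known about what this logic can express [5, 6, 11], but its laws have been determined only in the plane [16]. Trybus [17] shows that different dimensions have different theories and constructs coordinate frames in dimension three. He leaves open the axiomatisation of the three-dimensional theory and of the higher ones.

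**Choosing the regions.** There are two traditional views on which regions exist. The computational view admits only regions made of finitely many simple pieces, and we call a model *finitary* if every region is a finite sum of convex ones. The mereological view admits the sum of any family of regions, so that the Boolean algebra is *complete*. One list $\Sigma$ of nine first-order axioms turns out to serve both.

**The results of this article.** We prove the following.

1. The finitary models of $\Sigma$ are exactly the algebras of polytopes of $K^n$, for ordered division rings $K$ and $n\ge3$ (Theorem 5.1).
2. With one more axiom and one infinitary rule, $\Sigma$ proves exactly the sentences true of rational polytopes in all dimensions $n\ge3$. Adding an instance of Helly's theorem and the negation of the preceding instance axiomatises any one of these dimensions (Theorem 5.3). This solves the problem of [17].
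3. The complete models of $\Sigma$ are exactly the regular open algebras of real Banach spaces of dimension at least three. Their isomorphisms are induced by affine homeomorphisms (Theorem 6.1). With the two Helly sentences, the only complete model is that of $\mathbb R^n$.

We also show that an infinitary rule is unavoidable, and we determine the sets of dimensions that a sentence can single out (Theorem 5.4).

The proofs build no coordinate frame. We show instead that the hyperplanes of any model form a projective space. The axioms of Pasch and Desargues are derived along the way, and points appear only at the end.

## 2 General setup

The language has a binary predicate $\le$ and a unary predicate $\mathfrak{conv}$. Our structures are Boolean algebras under $\le$, with operations $ab$, $a+b$ and $\bar a$. Their elements are called *regions*. The regular open subsets of a topological space $X$ form a complete Boolean algebra $RO(X)$.

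**Definition 2.1.** The *standard structures* are the following, with convexity given its usual meaning.

- For a real Banach space $Y$, the structure $\mathfrak R(Y)$ has domain $RO(Y)$.
- For an ordered division ring $K$, give $K^n$ the product of the order topologies. The domain of $\mathfrak P(K^n)$ is the subalgebra of $RO(K^n)$ generated by the sets $\{\phi>0\}$, where $\phi(p)=\lambda_0+\sum\lambda_ip_i$ is an affine function. Its members are called *polytopes*, and need not be convex or bounded.

Fourier–Motzkin elimination does not use commutativity, so the elementary theory of polyhedra [19, Lecture 1] holds over $K$. We need two facts from it.

- **(P1)** A finite system $\phi_1>0,\dots,\phi_k>0$ has no solution if and only if some nontrivial non-negative combination of $\phi_1,\dots,\phi_k$ and the constant $1$ is zero.
- **(P2)** The convex polytopes are the finite intersections of sets $\{\phi>0\}$. Every polytope lies in a least convex polytope. Two disjoint convex polytopes are separated by some $\{\phi>0\}$.

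In a Banach space, (P1) holds for continuous affine functions, by passing to a finite-dimensional quotient. Open convex sets are regular open, and disjoint ones are separated by the Hahn–Banach theorem.

The *rational model* $\mathfrak M^n$ of [17] consists of the polytopes of $\mathbb R^n$ built from rational half-spaces. It is isomorphic to $\mathfrak P(\mathbb Q^n)$, since every non-empty open set contains a rational point.

All the notions in the next two definitions are first-order.

**Definition 2.2.** A *half-space* is a region $x$ such that $x$ and $\bar x$ are convex. It is *proper* if $x\ne0,1$. The letters $u,v,w,x,y,z$ range over half-spaces.

- $x$ *cuts* $a$ if $ax\ne0\ne a\bar x$.
- $x$ and $y$ *cross* if $xy$, $x\bar y$, $\bar xy$, $\bar x\bar y$ are all nonzero. They are *parallel* if they are proper and comparable.
- $[x,y]$ is the set of half-spaces $z$ with $xy\le z\le x+y$.
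- $a$ is *bounded* if for every $x\ne1$ there is $y\ne1$ with $x+a\le y$. A *body* is a nonzero bounded convex region.

**Definition 2.3.** Let $x,y,z$ be parallel. Then $y$ is *midway* between $x$ and $z$ if there are crossing $u,v$, with respective parallels $u',v'$, such that
$$x\in[u,v],\qquad y\in[u,v']\cap[u',v],\qquad z\in[u',v'].$$

In the plane, this describes a parallelogram with one diagonal on the boundary of $y$ and its other two vertices on the boundaries of $x$ and $z$.

## 3 Two dimensions

The closest earlier result is Trybus's axiomatisation of $\mathfrak M^2$ [16]. It builds on the formulas with which Pratt [11] fixes a rational line relative to a coordinate frame, and it has two infinitary rules. One says that every half-plane can be fixed in this way, and the other that every region is a Boolean combination of half-planes. The use of such a rule together with the omitting types theorem goes back to the polygonal mereotopology of Pratt and Schoop [12], and we borrow it from there.

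On the mereological side, Gerla and Gruszczyński [9] develop Whitehead's ovals into a system of plane affine geometry, by way of Śniatycki's theory of half-planes [14]. Our axioms of hull, separation and flatness have relatives in their system.

Davis [5] characterises the relations definable from contact and convexity in recursion-theoretic terms. Theorem 5.4(a) is in the same spirit, with the dimension as the variable. Point-based approaches are taken by Capraro and Fritz [3], who axiomatise convex subsets of Banach spaces from a metric and real convex combinations, and by Feldman [8], who studies first-order theories of individual convex bodies. We know of no earlier axiomatisation of $\mathfrak M^n$ for any $n\ge3$, and of no characterisation of Banach spaces by inclusion and convexity.

## 4 Beyond two dimensions

**The axioms.** Let $\Sigma$ consist of the following sentences.

- **A1 (Parts).** $\le$ is the order of a Boolean algebra.
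- **A2 (Hull).** Every region is included in a least convex region, its *hull*.
- **A3 (Joining).** If any two nonzero parts of $a$ are both overlapped by one convex part of $a$, then $a$ is convex.
- **A4 (Separation).** If $a,b$ are convex and $ab=0$, then $a\le x\le\bar b$ for some $x$.
- **A5 (Flatness).** If $x$ cuts a convex region $c$ and $cx=cy$, then $x=y$.
- **A6 (Cutting).** If $0\ne a\le x\bar y$, then some member of $[x,y]$ cuts $a$.
- **A7 (Parallels).** (a) If $x,y\le z\ne1$, then $x$ and $y$ are comparable. (b) If $xy\le z$, then $w\le z$ for some $w\in[x,y]$.
- **A8 (Small parts).** Every nonzero $a$ includes a body $b$ with this property: if $x$ and $y$ cut $b$, and $y$ is midway between $x$ and $z$, then $z$ cuts $a$.
- **A9 (Corner).** There are three half-spaces that divide $1$ into eight nonzero regions.

Axiom A7 is a form of Playfair's postulate. Clause (b) says that a half-space including a wedge can be moved parallel to itself until it reaches the edge of the wedge. Taking complements gives the *dual* forms of A7:

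- if $x,y\ge z\ne0$, then $x$ and $y$ are comparable;
- if $z\le x+y$, then $z\le w$ for some $w\in[x,y]$.

By A2, the region $1$ is convex and every existing product of convex regions is convex. By A3, so is $0$, and so is every existing sum of an upward directed family of convex regions.

**Coordinates.** The following definition lists what we need from linear algebra.

**Definition 4.1.** *Coordinates* on a structure consist of an ordered division ring $K$, a left $K$-vector space $V$ of dimension at least $3$, a nonzero vector $\mathbf 1\in V$, and a map $h$ from $V$ onto the half-spaces. We require $h(0)=0$, $h(\mathbf 1)=1$ and the following, for nonzero vectors.

- **(C1)** $h(-\phi)=\overline{h(\phi)}$, and $h(\phi)=h(\psi)$ if and only if $\psi$ is a positive multiple of $\phi$.
- **(C2)** If $\phi,\psi$ are independent, then $[h(\phi),h(\psi)]$ consists of the half-spaces $h(\alpha\phi+\beta\psi)$ with $\alpha,\beta\ge0$ not both zero.
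- **(C3)** $h(\phi_1)\cdots h(\phi_k)=0$ if and only if some nontrivial non-negative combination of $\phi_1,\dots,\phi_k,\mathbf 1$ is zero.

We write $t$ for $t\mathbf 1$ and call such vectors *constant*.

**Lemma 4.2.** *In a structure with coordinates, let $\phi,\psi$ be nonconstant.*

(a) *The parallels of $h(\phi)$ are the half-spaces $h(\phi+t)$, and these increase strictly with $t$.*

(b) *$h(\phi)$ and $h(\psi)$ cross if and only if $\phi,\psi,\mathbf 1$ are independent.*

(c) *$h(\phi+t)$ is midway between $h(\phi)$ and $h(\phi+t')$ if and only if $t'=2t$.*

(d) *A region is bounded if and only if, for each nonconstant $\chi$, it lies in some $h(\chi+t)$.*

*Proof.* Part (a) is (C2) for the pairs $\phi,\pm\mathbf 1$. Part (b) follows from (C3), and (d) from (a).

For (c), write the witnesses as $u=h(\chi)$, $v=h(\omega)$, $u'=h(\chi+r)$ and $v'=h(\omega+s)$, where $\chi,\omega,\mathbf 1$ are independent. By (C2), $\phi=\alpha\chi+\beta\omega$. The remaining conditions give $t=\beta s=\alpha r$ and $t'=\alpha r+\beta s=2t$. Conversely, choose such $\chi,\omega$ with $\chi+\omega=\phi$, and take $r=s=t$. ∎

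**Proposition 4.3.** *Every standard structure of dimension at least three is a model of $\Sigma$. The continuous affine functions, with $h(\phi)=\{\phi>0\}$, are coordinates on it.*

*Proof.* Section 2 gives A1, A2, A4 and (C3), while A9 and (C1) are clear. Separating $x$ from $\bar x$ shows that $h$ is onto.

One inclusion in (C2) is immediate. For the other, let $h(\chi)\in[h(\phi),h(\psi)]$ with $\chi\ne0$. By (C3) there are nontrivial relations with non-negative coefficients
$$\alpha\phi+\beta\psi-\gamma\chi+s=0,\qquad -\alpha'\phi-\beta'\psi+\gamma'\chi+s'=0 .$$
If $s$ or $s'$ is zero, keep that relation. Otherwise scale so that $s=s'$ and subtract. In both cases the independence of $\phi,\psi$ shows that $\chi$ is a non-negative combination of them.

*A3.* Apply the hypothesis to small neighbourhoods of two points of $a$. It shows that the segment joining them lies in the closure of $a$. So the closure is convex, and so is its interior $a$.

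*A5.* If $x=h(\phi)$ and $y=h(\psi)$, then $\psi$ vanishes on $c\cap\{\phi=0\}$. This is a non-empty relatively open part of a hyperplane, so $\psi$ is a multiple of $\phi$, necessarily a positive one.

*A6.* Let $x=h(\phi)$ and $y=h(\psi)$ with $\phi,\psi\neq0$, and let $p\in a$. The positive combination $\phi(p)^{-1}\phi-\psi(p)^{-1}\psi$ vanishes at $p$. If it is nonzero, its half-space cuts $a$. Otherwise $y=\bar x$, and any hyperplane through $p$ will do.

*A7.* Clause (a) follows from Lemma 4.2(a). In (b), take $w=0$ if $xy=0$, and $w=x$ if $z=1$. Otherwise write $x,y,z$ as $h(\phi),h(\psi),h(\chi)$. Then (C3) gives $\chi=\alpha\phi+\beta\psi+s$ with non-negative coefficients, and $w=h(\alpha\phi+\beta\psi)$ works.

*A8.* Let $b$ be an open ball or cube whose concentric threefold enlargement lies in $a$. If $h(\phi-s)$ and $h(\phi-t)$ cut $b$, then $s=\phi(p)$ and $t=\phi(q)$ for some $p,q\in b$. The point $2q-p$ lies in $a$, so $h(\phi-(2t-s))$ cuts $a$. Now use Lemma 4.2(c). ∎

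The rest of this section proves a converse.

**Theorem 4.4.** *Every model of $\Sigma$ has coordinates with $\dim V\ge4$.*

**The axiom of Pasch.** We begin with a statement which, read in the space of hyperplanes, is a form of Pasch's axiom.

**Lemma 4.5.** *$[x,y]$ meets $[u,v]$ if and only if $xy\le u+v$ and $uv\le x+y$. Consequently, $[x,y]$ meets $[u,v]$ if and only if $[x,\bar u]$ meets $[\bar y,v]$.*

*Proof.* The two inequalities say that $xy\bar u\bar v=\bar x\bar yuv=0$, which gives the second assertion. They are clearly necessary, so assume that they hold.

By A4 there is $z$ with $xy\le z\le u+v$. By A7(b) and its dual, there are $x'\in[x,y]$ and $u'\in[u,v]$ with $x'\le z\le u'$. Symmetrically, there are $v'\in[u,v]$ and $y'\in[x,y]$ with $v'\le y'$. Since $[x',y']\subseteq[x,y]$ and $[u',v']\subseteq[u,v]$, we may assume that
$$x\le u,\qquad v\le y .$$

Suppose first that $xv=0$. If $x=0$, then $v\in[x,y]$. Otherwise $u$ and $\bar v$ both include $x\ne0$, so they are comparable. If $u\le\bar v$, then $x\in[u,v]$. If $\bar v\le u$, then $y\in[u,v]$.

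Now suppose that $xv\ne0$. Let $a$ be the hull of $xy+uv$, and $b$ the hull of $\bar x\bar y+\bar u\bar v$. A half-space separating $a$ from $b$ lies in both $[x,y]$ and $[u,v]$, so it suffices to show that $ab=0$.

We have $ab\le y\bar x$. If $ab\neq0$, then by A6 some $w\in[x,y]$ cuts $ab$. As $xv\le w$, there is $w_0\in[x,v]$ with $w_0\le w$. As $w_0\le u+v$, there is $w_1\in[u,v]$ with $w_0\le w_1$. Since $w_0\ge xv\ne0$, the half-spaces $w$ and $w_1$ are comparable.

If $w_1\le w$, then $w\ge xy+uv$, so $w\ge a$. If $w\le w_1$, then $\bar w\ge\bar x\bar y+\bar u\bar v$, so $\bar w\ge b$. In neither case does $w$ cut $ab$, a contradiction. ∎

**Hyperplanes.** A *hyperplane* is a pair $|x|=\{x,\bar x\}$. We include the hyperplane at infinity $\{0,1\}$. Write $T(x,y,z)$ for $xyz=\bar x\bar y\bar z=0$. This symmetric condition is equivalent to $\bar z\in[x,y]$. Three hyperplanes form a *fan* if $T$ holds for some choice of their members. For $P\ne Q$, the *pencil* $PQ$ consists of all hyperplanes forming a fan with $P$ and $Q$. We will often use the following observation.

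**(U)** *For a fan of three distinct hyperplanes, the triple satisfying $T$ is unique up to complementing all three members.*

Indeed, otherwise two such triples would differ in exactly one place. But $T(x,y,z)$ and $T(x,y,\bar z)$ together give $y=\bar x$.

**Lemma 4.6.** *The hyperplanes and pencils are the points and lines of a projective space that contains two disjoint lines.*

*Proof.* Let $P=|x|$ and $Q=|y|$ be distinct. We first show that $P,R,S$ form a fan whenever $R,S\in PQ$. Each of $R,S$ has a member in $[x,y]\cup[x,\bar y]$. If $u\in[x,y]$ and $v\in[x,\bar y]$, then $uv\le x\le u+v$, as required. It remains, after possibly exchanging $y$ and $\bar y$, to treat $u,v\in[x,y]$.

The convex regions $u\bar v$ and $\bar uv$ miss both $xy$ and $\bar x\bar y$. So $x$ and $\bar y$ agree on each of them, and by A5 neither is cut by $x$. If one lies in $x$ and the other in $\bar x$, then $u\in[x,v]$ or $v\in[x,u]$, and we are done.

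Otherwise both are nonzero and lie on the same side of $x$. Complementing $x,y,u,v$ if necessary, we may assume that both lie in $x\bar y$. Then $u$ and $v$ are incomparable, and they agree on $\bar x$ and on $y$. One of these two half-spaces, say $w$, is nonzero, because $x\ne\bar y$. By A5, $u$ does not cut $w$. So $u$ and $v$ both include $w$ or both lie in $\bar w$, contrary to A7(a) or its dual.

It follows that $PQ\subseteq PR$ for $R\in PQ\setminus\{P\}$. Since $Q\in PR$, the two pencils are equal. Hence two distinct hyperplanes lie in exactly one pencil.

One of $x\bar y$ and $\bar xy$ is nonzero. A member of $[x,y]$ cutting it gives a third hyperplane of $PQ$.

The Veblen–Young axiom says that, for distinct $P,Q,R,S$, if $PQ$ meets $RS$ then $PR$ meets $QS$. Choose members such that $[x,y]$ meets $[u,v]$, and apply the second assertion of Lemma 4.5.

Finally, let $x,y,z$ be as in A9. If the pencil of $|x|,|y|$ met the pencil of $|z|,|0|$, then Lemma 4.5 would make one of the eight regions zero. ∎

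**Signs.** We now recover the order of the scalars. Reading an arrangement of hyperplanes from its empty cells is the viewpoint of oriented matroid theory [1].

*Proof of Theorem 4.4.* By the Veblen–Young theorem, a projective space with two disjoint lines, of any dimension, is the space of one-dimensional subspaces of a left vector space $V$ over a division ring $K$, with $\dim V\ge4$ [7]. Write $\langle\phi\rangle$ for the hyperplane corresponding to $\phi\ne0$. Choose $\mathbf 1$ with $\langle\mathbf 1\rangle=\{0,1\}$.

Let $\phi,\psi$ be independent. By (U), for each $x\in\langle\phi\rangle$ there is exactly one $y\in\langle\psi\rangle$ such that $[x,\bar y]$ contains a member of $\langle\phi-\psi\rangle$. This defines a bijection $\tau_{\phi\psi}\colon\langle\phi\rangle\to\langle\psi\rangle$ with inverse $\tau_{\psi\phi}$. We claim that
$$\tau_{\psi\chi}\tau_{\phi\psi}=\tau_{\phi\chi}\quad\text{for pairwise independent }\phi,\psi,\chi. \tag{4.1}$$

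Suppose first that the three vectors are independent, and let $x\mapsto y\mapsto z$. Take $u\in[x,\bar y]$ from $\langle\phi-\psi\rangle$ and $v\in[y,\bar z]$ from $\langle\psi-\chi\rangle$. By the symmetry of $T$, we have $y\in[x,\bar u]\cap[z,v]$. By Lemma 4.5, $[x,\bar z]$ meets $[u,v]$. The two pencils involved meet only in $\langle\phi-\chi\rangle$, so $\tau_{\phi\chi}(x)=z$. If the three vectors span a plane, factor all three maps through a vector outside that plane and use the first case.

For nonconstant $\phi$, put $h(\phi)=\tau_{\mathbf 1\phi}(1)$. For constant $\phi\ne0$, put $h(\phi)=\tau_{\psi\phi}(h(\psi))$ with $\psi$ nonconstant. By (4.1), independent choices of $\psi$ give the same value, and dependent choices can be compared through a third. Put $h(0)=0$. Then $h(\mathbf 1)=1$ and
$$\tau_{\phi\psi}(h(\phi))=h(\psi)\quad\text{for all independent }\phi,\psi. \tag{4.2}$$

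A choice of members satisfying (4.2) is determined by one of its values, so the only other such choice is the complement of $h$. For $\lambda\ne0$, the choice $\phi\mapsto h(\lambda\phi)$ satisfies (4.2). Call $\lambda$ *positive* if this choice is $h$. The positive elements form a subgroup of $K^\times$ of index at most two.

Apply (4.2) to the pairs $(\phi+\psi,\phi)$ and $(\phi+\psi,\psi)$, and compare the results using (U). This gives
$$h(\phi+\psi)\in[h(\phi),h(\psi)]\quad\text{for independent }\phi,\psi. \tag{4.3}$$
In particular $[h(\phi),h(-\psi)]$ meets $\langle\phi-\psi\rangle$, so $h(-\psi)=\overline{h(\psi)}$ by (4.2). Thus $-1$ is not positive.

By (4.3), for any nonconstant $\phi$, a scalar $\lambda$ is positive if and only if $h(\phi)<h(\phi+\lambda)$. So the positive elements are closed under addition. Hence $K$ is ordered and (C1) holds.

For (C2), one inclusion follows from (4.3). A member of $[h(\phi),h(\psi)]$ has the form $h(\alpha\phi+\beta\psi)$. If $\alpha\beta\ne0$, then (4.3) and (U) give $\alpha,\beta>0$. If $\alpha\beta=0$, note that $\bar x\in[x,y]$ only when $y=\bar x$.

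For (C3), let $U$ be an ultrafilter. By (C1) and (4.3), the set $\{\phi:h(\phi)\in U\}$ is closed under sums and positive multiples. It contains $\mathbf 1$ and omits $0$. So a nonzero product admits no relation of the stated kind.

Conversely, suppose that the product is zero, and argue by induction on $k$. The case $k=1$ follows from (C1). If two of $\phi_1,\dots,\phi_k,\mathbf 1$ are proportional, we obtain either a relation or a redundant factor. So assume that they are pairwise independent.

For $k=2$, we have $h(\phi_1)\in[h(-\phi_2),h(-\mathbf 1)]$, and (C2) gives the relation. For $k\ge3$, axioms A4 and A7(b) give $w\in[h(\phi_1),h(\phi_2)]$ disjoint from $h(\phi_3)\cdots h(\phi_k)$. By (C2), $w=h(\alpha\phi_1+\beta\phi_2)$ with $\alpha,\beta\geq0$ not both zero, and the induction hypothesis applies. ∎

Axiom A9 was needed only to obtain $V$. It may be replaced by the existence of two crossing half-spaces together with Desargues's axiom for pencils. The theorems below then hold from dimension two onwards, with the same proofs.

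## 5 Polytopes

**Finitary models.**

**Theorem 5.1.** *Up to isomorphism, the finitary models of $\Sigma$ are exactly the structures $\mathfrak P(K^n)$, where $K$ is an ordered division ring and $n\ge3$.*

*Proof.* These structures are finitary, and they are models by Proposition 4.3. Conversely, take a finitary model with its coordinates. If $c$ is convex, write $\bar c$ as a finite sum of convex regions and separate each from $c$. This shows that the convex regions are exactly the finite products of half-spaces. In particular, half-spaces generate the algebra.

By A8 there is a body $b=h(\phi_1)\cdots h(\phi_k)$. For each nonconstant $\phi$, some $h(\phi+t)$ includes $b$. By (C3), some nontrivial non-negative combination of $\phi_1,\dots,\phi_k,-(\phi+t),\mathbf 1$ vanishes. The coefficient of $\phi+t$ is nonzero because $b\ne0$. So $\phi_1,\dots,\phi_k,\mathbf 1$ span $V$.

Choose a basis containing $\mathbf 1$, and identify $V$ with the affine functions on $K^n$, where $n\ge3$. The correspondence $h(\phi)\mapsto\{\phi>0\}$ respects complements. By (C3) and (P1), the same finite products vanish on both sides. It therefore extends to an isomorphism of the generated Boolean algebras, by Sikorski's criterion [10]. By (P2), convexity is preserved in both directions. ∎

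**The rational models.** One sentence forces $K=\mathbb Q$. Call $x$ a *face* of $a$ if $x$ cuts some convex $c$ such that $ca=cx$ or $ca=c\bar x$. Let $\mathfrak{com}(x,y,z)$ say:

> There is a region $a$, having $y$ as a face, such that every face $v$ of $a$ with $x<v<z$ is midway between faces $u,w$ of $a$ with $x\le u<v<w\le z$.

Let $\mathfrak{rat}$ say that $\mathfrak{com}(x,y,z)$ holds whenever $0<x<y<z<1$.

**Lemma 5.2.** *In $\mathfrak P(K^n)$, $n\geq3$, let $\phi$ be nonconstant and $0<t<1$. Then $\mathfrak{com}(h(\phi),h(\phi+t),h(\phi+1))$ holds if and only if $t\in\mathbb Q$. Hence $\mathfrak{rat}$ holds if and only if $K=\mathbb Q$.*

*Proof.* The boundary of a face of $a$ is one of the finitely many hyperplanes used to describe $a$. Otherwise it would have a point in $c$ lying on none of them, and near that point $a$ would be full or empty.

If $t=j/m$, take for $a$ the symmetric difference of the half-spaces $h(\phi+i/m)$, $0\le i\le m$. Its faces are these half-spaces and their complements, so it is a witness.

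Suppose that $t\notin\mathbb Q$ and that $a$ is a witness. The set $F$ of all $s\in[0,1]$ for which $h(\phi+s)$ is a face of $a$ is finite and contains $t$. Choose a $\mathbb Q$-linear map $\ell\colon K\to\mathbb Q$ with $\ell(1)=0$ and $\ell(t)=1$. Let $s$ be the largest of the elements of $F$ at which $\ell$ is maximal. Then $0<s<1$, so $s=(r+r')/2$ with $r<s<r'$ in $F$. But then $\ell$ is also maximal at $r'$, a contradiction. ∎

Following [17], we fix the dimension by Helly's theorem. Let $\mathfrak{hel}_n$ say that any $n+2$ convex regions have a nonzero product if every $n+1$ of them do. It holds in $\mathfrak M^m$ for $m\le n$. For $m>n$ it fails, as the half-spaces $p_1>0,\dots,p_{n+1}>0$ and $p_1+\dots+p_{n+1}<0$ show.

Let $\mathfrak{dec}_k(a)$ say that $a$ is a sum of $k$ convex regions. A sentence is *provable* from a set of axioms if it belongs to the least set that contains them and is closed under first-order consequence and the rule
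$$\frac{\forall a\,(\mathfrak{dec}_k(a)\to\theta(a))\quad\text{for all }k\ge1}{\forall a\,\theta(a)}. \tag{R}$$

**Theorem 5.3.** (a) *A sentence is provable from $\Sigma+\mathfrak{rat}$ if and only if it holds in $\mathfrak M^n$ for every $n\ge3$.*

(b) *For $n\ge3$, put $\Sigma_n=\Sigma+\mathfrak{rat}+\mathfrak{hel}_n+\neg\mathfrak{hel}_{n-1}$. Then $\mathfrak M^n$ is, up to isomorphism, the only finitary model of $\Sigma_n$. A sentence is provable from $\Sigma_n$ if and only if it holds in $\mathfrak M^n$.*

*Proof.* Theorem 5.1 and Lemma 5.2 identify the finitary models in both cases, and (R) preserves truth in finitary structures.

Let $\Gamma$ be the set of provable sentences, and let $\sigma\notin\Gamma$. Then $\Gamma+\neg\sigma$ is consistent. Suppose that, modulo this theory, a formula $\theta(a)$ implies every $\neg\mathfrak{dec}_k(a)$. Applying (R) to $\neg\sigma\to\neg\theta(a)$ shows that $\theta$ is inconsistent with $\Gamma+\neg\sigma$. By the omitting types theorem [4], $\Gamma+\neg\sigma$ has a model omitting $\{\neg\mathfrak{dec}_k(a):k\ge1\}$. This is a finitary model of the axioms in which $\sigma$ fails. ∎

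**The limits of axiomatisation.** Theorem 5.3 accounts for every difference between dimensions by Helly's theorem. Those differences are nevertheless as complicated as they could be.

**Theorem 5.4.** (a) *The sets $\{n\ge3:\mathfrak M^n\models\sigma\}$, for sentences $\sigma$, are exactly the arithmetical subsets of $\{3,4,\dots\}$.*

(b) *For $n\ge3$, the theory of $\mathfrak M^n$ is not arithmetical, and so has no finitary recursive axiomatisation.*

(c) *For $n\ge3$, the theory of $\mathfrak P(\mathbb R^n)$ has no recursive axiomatisation even with* (R).

*Proof.* We first interpret $K$ in $\mathfrak P(K^n)$ by formulas independent of $n$. A *ruler* is a pair of proper half-spaces $x<y$. It equals $(h(\phi),h(\phi+1))$ for a unique $\phi$, and it assigns the *reading* $t$ to $h(\phi+t)$.

Suppose that $\phi$ and $\psi$ give crossing rulers. The pencil of $\langle\phi\rangle,\langle\psi\rangle$ meets that of $\langle\phi+1\rangle,\langle\psi+1\rangle$ only in $\langle\phi-\psi\rangle$. This hyperplane forms a fan with $\langle\phi+t\rangle$ and $\langle\psi+t'\rangle$ exactly when $t=t'$. Rulers that do not cross can be compared through a third. So equality of readings is definable.

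Inclusion defines the order of readings, and midpoints define addition. For $r>0$, the ruler $(h(\phi),h(\phi+r))$ assigns the reading $r^{-1}t$ to $h(\phi+t)$, which defines multiplication. Since $\mathbb N$ is definable in the field $\mathbb Q$ [13], part (b) follows.

For (c), Lemma 5.2 defines $\mathbb Q$, and hence $\mathbb N$, inside the interpreted field $\mathbb R$. So the theory interprets true second-order arithmetic and is not $\Pi^1_1$. But the set of sentences provable from recursive axioms is $\Pi^1_1$, by its definition.

For (a), inclusion and convexity in $\mathfrak M^n$ are decidable uniformly in $n$, by linear programming. So each of the sets in question is arithmetical. For the converse, it suffices to define the number $n$ in the interpreted field, again uniformly.

Call a body $c$ *$\lambda$-balanced* if it has a nonzero part $b$ such that, for every nonconstant $\psi$,
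$$c\le h(\psi)\ \text{ and }\ c\cdot h(\psi-1)\ne0\quad\Longrightarrow\quad b\le h(\psi-\lambda).$$
Quantifying over $\psi$ is quantifying over rulers, so this is first-order.

By the Minkowski–Radon theorem [2], the centroid $g$ of $c$ satisfies $\psi(g)\ge(\sup_c\psi)/(n+1)$ whenever $\psi\ge0$ on $c$. So for $\lambda<1/(n+1)$ and small $\varepsilon$, any rational cube in $g+\varepsilon(c-g)$ is a witness. A simplex is not $\lambda$-balanced for $\lambda>1/(n+1)$: take $\psi=\mu\beta_i$, where the $\beta_i$ are its barycentric coordinates and $1<\mu<\lambda(n+1)$. Thus $1/(n+1)$ is the supremum of those $\lambda$ for which all bodies are $\lambda$-balanced. ∎

## 6 Complete models

**Theorem 6.1.** *Up to isomorphism, the complete models of $\Sigma$ are exactly the structures $\mathfrak R(Y)$, where $Y$ is a real Banach space of dimension at least three, finite or infinite. Every isomorphism $\mathfrak R(Y)\to\mathfrak R(Y')$ between such structures is induced by an affine homeomorphism $Y\to Y'$.*

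Proposition 4.3 shows that these structures are models. For the converse, fix a complete model $B$ with coordinates $K,V,h$.

**The scalars.**

**Lemma 6.2.** *If $\phi$ is nonconstant, every nonzero region $a$ is cut by some $h(\phi-t)$. Moreover, $K\cong\mathbb R$.*

*Proof.* If $a\cdot h(\phi)\ne0$, apply A6 to this region and the pair $h(\phi),0$. Otherwise apply A6 to $a$ and the pair $1,h(\phi)$. The resulting half-space is parallel to $h(\phi)$.

Now let $K=L\cup R$ be a Dedekind cut, and put
$$a=\sum_{r\in R}h(\phi-r),\qquad b=\sum_{l\in L}h(l-\phi).$$
These regions are disjoint. They are convex, being sums of chains of convex regions. No $h(\phi-t)$ cuts $\bar a\bar b$, so $b=\bar a$. Thus $a$ is a half-space with $h(\phi-r)\le a\le h(\phi-l)$ for all $l\in L$ and $r\in R$. By Lemma 4.2(a), $a=h(\phi-t)$ for some $t$ that fills the cut. A Dedekind complete ordered division ring is Archimedean, hence commutative, and so isomorphic to $\mathbb R$. ∎

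**Functionals.** Let $A$ be the set of linear functionals $p$ on $V$ with $p(\mathbf 1)=1$, under the topology of pointwise convergence. We regard each $\phi\in V$ as an affine function on $A$.

Let $U$ be an ultrafilter containing a body. The set $\{\phi:h(\phi)\in U\}$ is the positive cone of a linear order on $V$, in which every vector lies between two constants. Taking standard parts gives a point $p_U\in A$, namely $\phi(p_U)=\sup\{t:h(\phi-t)\in U\}$. It satisfies
$$\phi(p_U)>0\ \Longrightarrow\ h(\phi)\in U\ \Longrightarrow\ \phi(p_U)\ge0. \tag{6.1}$$
So $p_U$ depends continuously on $U$ in the Stone topology, and for each body $a$ the set
$$\hat a=\{p_U:a\in U\}$$
is non-empty and compact. By (6.1):

- if $\phi>0$ on $\hat a$, then $a\le h(\phi)$;
- if $a\le h(\phi)$, then $\phi\ge0$ on $\hat a$;
- $h(\phi-t)$ cuts $a$ if $\min_{\hat a}\phi<t<\max_{\hat a}\phi$, and only if $\min_{\hat a}\phi\le t\le\max_{\hat a}\phi$.

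**Lemma 6.3.** *Let $a,b$ be bodies. Then $\hat a$ is convex, and no nonconstant $\phi$ is constant on it. The hull $c$ of $a+b$ is a body, and $\hat c$ lies in the convex hull of $\hat a\cup\hat b$.*

*Proof.* Suppose that the midpoint of $p,q\in\hat a$ is not in $\hat a$. Some basic neighbourhood of the midpoint misses $\hat a$. Changing basis in the span of the functions defining it, we obtain $\phi_1,\dots,\phi_k$ and $0<\varepsilon<1$ such that:

- $\phi_1(p)=-1$ and $\phi_1(q)=1$;
- the other $\phi_i$ vanish at $p$ and $q$;
- no point of $\hat a$ has $|\phi_i|\le\varepsilon$ for all $i$.

The distinct half-spaces $h(\phi_1+\varepsilon)$ and $h(\phi_1-\varepsilon)$ then agree on the convex region $a\prod_{i>1}h(\varepsilon+\phi_i)h(\varepsilon-\phi_i)$. They cut it, as the ultrafilters giving $p$ and $q$ show. This contradicts A5. So the closed set $\hat a$ is convex.

By Lemma 6.2, some $h(\phi-t)$ cuts $a$, and some $h(\phi-t')$ cuts $a\cdot h(\phi-t)$. Then $t\ne t'$, and both are values of $\phi$ on $\hat a$.

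The hull $c$ is bounded by Lemma 4.2(d). If $\phi>0$ on $\hat a\cup\hat b$, then $c\le h(\phi)$, so $\phi\ge0$ on $\hat c$. The convex hull of $\hat a\cup\hat b$ is compact, and the Hahn–Banach theorem gives the inclusion. ∎

The next lemma lets us turn affine functions into members of $V$.

**Lemma 6.4.** *Let $f$ be an affine function on a convex set $C\subseteq A$. Let $D^\pm$ be the family of bodies $b$ such that $\hat b\subseteq C$ and $\pm f>0$ on $\hat b$. If both families are non-empty, there is a nonconstant $\psi\in V$ with $\pm\psi\ge0$ on $\hat b$ for all $b\in D^\pm$.*

*Proof.* Both families are directed by Lemma 6.3, so their sums are convex. Members of different families are disjoint, so the sums are disjoint. Separate them by A4. ∎

We combine it with an elementary fact.

**(E)** *If $f,\psi$ are affine on a real convex set, $f$ takes both signs, and $f\psi\ge0$, then $\psi$ is a multiple of $f$.*

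Indeed, on a segment along which $f$ changes sign, $\psi$ vanishes where $f$ does. So $\psi/f$ is constant off the zero set of $f$. The remaining points are reached by continuity along segments.

**The norm.** For a body $a$, put $\|\phi\|_a=\max_{\hat a}|\phi|$. This is a norm on $V$ by Lemma 6.3.

**Lemma 6.5.** *The norms $\|\cdot\|_a$ are complete and mutually equivalent.*

*Proof.* A Cauchy sequence $(\phi_k)$ converges uniformly on $\hat a$ to an affine function $f$. We must show that $f$ is the restriction of a member of $V$. This is clear if $f$ is constant. Otherwise, subtract a constant so that $f$ takes both signs, and form $D^\pm$ for $C=\hat a$.

Let $p\in\hat a$ with $f(p)>0$. Choose $k$ with $|\phi_k-f|<f(p)/3$ on $\hat a$, and put $b=a\cdot h(\phi_k-f(p)/2)$. By (6.1), $p\in\hat b$ and $b\in D^+$. Points with $f(p)<0$ are treated in the same way.

Lemma 6.4 now gives a nonconstant $\psi$ with $f\psi\ge0$ on $\hat a$. By (E), $\psi=\lambda f$ on $\hat a$, and $\lambda\ne0$ by Lemma 6.3. This proves completeness.

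The norms of two bodies are dominated by the norm of the hull of their sum. By the open mapping theorem, all three are equivalent. ∎

Fix one of these norms. Let $E=A\cap V^*$, a closed affine hyperplane of the dual Banach space. Every $\hat a$ is a bounded subset of $E$. From now on, interiors, neighbourhoods and diameters refer to the norm topology of $E$.

**Lemma 6.6.** *Every body $a$ includes a body $b$ with $\hat b\subseteq\operatorname{int}\hat a$ and $\operatorname{diam}\hat b\le\frac13\operatorname{diam}\hat a$.*

*Proof.* Take $b$ from A8. Let $\phi$ be nonconstant, and let $s,t$ lie strictly between its extreme values on $\hat b$. By Lemma 4.2(c), $h(\phi-(2t-s))$ cuts $a$. So $2t-s\le\max_{\hat a}\phi$. Passing to limits and applying the Hahn–Banach theorem, we get
$$2q-p\in\hat a\quad\text{for all }p,q\in\hat b .$$
The points $2q-p$ and $2p-q$ are at distance $3\|p-q\|$, which gives the bound on diameters. Since $\hat b$ is convex, we also get $\hat b+(\hat b-\hat b)\subseteq\hat a$.

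It remains to show that $\hat b-\hat b$ contains every sufficiently short $r\in V^*$ with $r(\mathbf 1)=0$. By Lemma 6.5, such an $r$ satisfies $|r(\cdot)|\le\|\cdot\|_b$. Given $\phi$, put $t=\min_{\hat b}\phi$. Then
$$r(\phi)=r(\phi-t)\le\max\nolimits_{\hat b}\phi-\min\nolimits_{\hat b}\phi .$$
The right side is the support function of the weak* compact convex set $\hat b-\hat b$, so $r$ belongs to that set. ∎

**Points.** Let $Y$ be the set of those $p\in E$ every neighbourhood of which includes $\hat a$ for some body $a$. It is closed. Iterating Lemma 6.6 gives nested compact sets with diameters tending to zero, so
$$Y\cap\operatorname{int}\hat a\ne\emptyset\quad\text{for every body }a. \tag{6.2}$$
Each proper half-space includes a body. Hence every nonconstant $\psi\in V$ is unbounded above and below on $Y$.

**Lemma 6.7.** *$Y$ is a closed affine subspace of $E$, and restriction identifies $V$ with the continuous affine functions on $Y$.*

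*Proof.* We first show that $Y$ is convex. Let $p\ne q$ be in $Y$, and choose $\phi\in V$ with $\phi(p)=-1$ and $\phi(q)=1$. For small $\varepsilon$, choose bodies $a,b$ with $\hat a,\hat b$ within $\varepsilon$ of $p,q$ respectively. Let $c$ be the hull of $a+b$, and put $d=c\cdot h(\varepsilon+\phi)h(\varepsilon-\phi)$.

The function $\phi$ vanishes somewhere on the convex set $\hat c$, so $d$ is a body. By Lemma 6.3, each point of $\hat d$ is within $\varepsilon$ of the segment $pq$, and it satisfies $|\phi|\le\varepsilon$. Thus $\hat d$ shrinks to the midpoint of $p$ and $q$ as $\varepsilon\to0$. So that midpoint is in $Y$, and the closed set $Y$ is convex.

Next, let $f$ be a continuous affine function on $E$. We show that it agrees on $Y$ with a member of $V$. We may assume that $f$ takes both signs on $Y$. Form $D^\pm$ for $C=E$. If $p\in Y$ and $\pm f(p)>0$, every neighbourhood of $p$ includes $\hat b$ for some $b\in D^\pm$. So Lemma 6.4 gives a nonconstant $\psi$ with $f\psi\ge0$ on $Y$. By (E), $\psi=\lambda f$ on $Y$, and $\lambda\ne0$ because $\psi$ is unbounded there.

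Consequently, a continuous affine function that is bounded above on $Y$ is constant on $Y$, and hence on its affine span. No point of that span can therefore be strictly separated from $Y$. By the Hahn–Banach theorem, $Y$ equals its affine span.

Every continuous affine function on $Y$ extends to $E$, so it comes from $V$. Restriction is injective because nonconstant members of $V$ are unbounded on $Y$. ∎

*Proof of Theorem 6.1.* After a choice of origin, $Y$ is a Banach space. Its dimension is at least three because $\dim V\ge4$.

For a body $a$, put $\iota(a)=Y\cap\operatorname{int}\hat a$. This set is open, convex and, by (6.2), non-empty, so it is a nonzero element of $RO(Y)$. The map $\iota$ preserves inclusion. It also preserves disjointness: if $h(\psi)$ separates $a$ from $b$, then $\psi>0$ on $\iota(a)$ and $\psi<0$ on $\iota(b)$.

Bodies are dense in $B$ by A8, and their images are dense in $RO(Y)$ by the definition of $Y$. Thus both algebras are completions of the partial order of bodies. By the uniqueness of completions [10], $\iota$ extends to a Boolean isomorphism $B\to RO(Y)$.

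For nonconstant $\psi$, this isomorphism maps $h(\psi)$ into $\{\psi>0\}$ and $h(-\psi)$ into $\{\psi<0\}$. The images are complementary, so both inclusions are equalities. By Lemma 6.7, half-spaces therefore correspond exactly to half-spaces.

In any complete model of $\Sigma$, the convex regions are exactly the products of families of half-spaces. Such products are convex by A2. Conversely, a convex region can be separated from each body disjoint from it, and bodies are dense. Hence $B\cong\mathfrak R(Y)$.

For the last assertion, apply the construction to $\mathfrak R(Y)$ with its standard coordinates. Then $E$ is the bidual $Y^{**}$, and $\hat a$ is the weak* closure of $a$, since the two sets satisfy the same affine inequalities. As $Y$ is norm closed in $Y^{**}$, the construction returns $Y$ itself.

An isomorphism $\mathfrak R(Y)\to\mathfrak R(Y')$ preserves pencils and the hyperplane at infinity. The field $\mathbb R$ has no nontrivial automorphism. So, by the fundamental theorem of projective geometry [7], the isomorphism acts on hyperplanes through a linear bijection $L\colon V\to V'$, which we scale so that $L\mathbf 1=\mathbf 1$.

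For nonconstant $\phi$, the half-space $h(\phi)$ is the only member of $\langle\phi\rangle$ included in a member of $\langle\phi+1\rangle$. So $h(\phi)$ is sent to $h(L\phi)$. Therefore $L$ matches the norms, and the inverse of its adjoint matches the sets $\hat a$. It restricts to an affine homeomorphism $Y\to Y'$. This map agrees with the given isomorphism on half-spaces, and hence on all regions, which are sums of products of half-spaces. ∎

The sentence $\mathfrak{hel}_n$ holds in $\mathfrak R(Y)$ exactly when $\dim Y\le n$, by the argument given for $\mathfrak M^m$. We obtain a categorical geometry of solids whose axioms make no reference to points.

**Corollary 6.8.** *For $n\ge3$, the only complete model of $\Sigma+\mathfrak{hel}_n+\neg\mathfrak{hel}_{n-1}$, up to isomorphism, is $\mathfrak R(\mathbb R^n)$.*

## 7 Open Problems

We have not shown the axioms to be independent. In particular, we do not know whether A7(b) follows from the others.

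It would also be interesting to drop the parallel postulate altogether, giving A8 a suitable local form. One would hope to obtain exactly the convex domains of projective geometry and the spheres, with hyperbolic space among them. Lemma 4.5 is no longer available in that setting.

Finally, Theorem 6.1 attaches to each Banach space of dimension at least three a first-order theory that depends only on its isomorphism type. These theories separate the finite dimensions. How far do they separate the infinite-dimensional separable spaces?
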